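# A Short Proof of the Strategic Irrelevance Theorem for Team Influence Diagrams

Claude

*Autonomous unpublished manuscript*

Detwarasiti and Shachter (2005) showed that, in a finite influence diagram, a best strategy for one decision stays best when the strategies at its nonrequisite decisions change. The condition is that it was chosen against strategies giving positive probability to every observation those decisions can bring about. We prove this theorem from the definitions, allowing deterministic nodes, zero probabilities, randomized strategies, and several value nodes. The proof compares two alternatives on one random draw and factors a single expectation, with no appeal to D-separation. The resulting guarantees for sets of decisions follow in a few lines. We also show that Uniform Strategy Improvement terminates if current choices are kept at ties, and that it can cycle otherwise.

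*Key words:* team decision analysis; influence diagram; imperfect recall; strategic irrelevance; uniform stability

## 1. Introduction

An influence diagram (Howard and Matheson 1984/2005) can describe a team whose members have the same beliefs and preferences but different observations. Such a team may try to improve its plan one decision at a time. The difficulty is that a choice that is best under the current plan may cease to be best after another member revises hers.

**Example 1.** A dispatcher decides whether to send a truck. A driver, knowing this decision, chooses a fast or a slow route. The utility is 0 if the truck stays, 1 if it goes by the fast route, and −1 if it goes by the slow one. Neither member alone can improve the plan "stay, and take the slow route if sent." If the driver instead optimizes against a dispatcher who tosses a coin, he chooses the fast route, which is best whatever the dispatcher does. □

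Theorem 1 of Detwarasiti and Shachter (2005), hereafter DS, is the general form of this observation and the basis of their solution method. Nilsson and Lauritzen (2000) and Lauritzen and Nilsson (2001) treat the special case of extremal decisions using d-separation. Koller and Milch (2003) give a version for games and fully mixed strategies using the requisite-node criterion of Geiger et al. (1990). DS weaken the mixing condition and exploit deterministic nodes. Their argument passes through lemmas on requisite values, observations, and distinctions, and then through three cases. Its connection to the graph rests on the correctness of the Bayes-Ball algorithm (Shachter 1998), which rests in turn on the D-separation theorem.

We replace this chain by one lemma. Its only probabilistic ingredient is that functions of disjoint sets of independent variables are independent. We evaluate the *difference* between two alternatives on a common random draw. Value nodes that the decision cannot affect then cancel, barren nodes are never consulted, and deterministic nodes contribute only constants. None of them needs a reduction of its own.

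The devices we combine are known. Drawing every node's responses in advance goes back to Kuhn (1953), and appears in causal models in Balke and Pearl (1994) and Heckerman and Shachter (1995). Holding the observations fixed during a simulation comes from likelihood weighting (Fung and Chang 1990, Shachter and Peot 1990), which Kumar and Kuželka (2021) combine with Bayes-Ball. The closest idea is that of Heymann et al. (2021), who obtain conditional independence by splitting the observed nodes into two groups with disjoint sources of noise. Di Guardia et al. (2026) give another direct proof that d-separation is sound. Our contribution is to apply such a split to the utility difference itself, so that no conditional independence theorem has to be proved or translated into a statement about strategies.

Section 2 gives the definitions, and §3 proves the theorem. Section 4, which that proof does not use, treats sets of decisions and the solution method. Section 5 concludes.

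## 2. Foundations

### 2.1. Influence Diagram

An *influence diagram* is a finite directed acyclic graph with decision nodes $D$, uncertainty nodes $U$, and childless value nodes $V$. Let $Y=D\cup U$. We write $\mathrm{pa}(n)$ and $\mathrm{de}(n)$ for the parents and descendants of $n$, and $\mathrm{fa}(n)=\mathrm{pa}(n)\cup\{n\}$. Each $n\in Y$ has a finite set of states $X_n$. A *scenario* $x$ assigns a state to every node in $Y$.

Each $n\in Y$ carries a conditional distribution $\kappa_n(x_n\mid x_{\mathrm{pa}(n)})$. At an uncertainty it is given. Some uncertainties are declared *deterministic*, and their distributions are degenerate. At a decision $d$ the distribution is a *strategy* $\delta_d$ chosen by the team, called *pure* if it is degenerate. Each $v\in V$ carries a real function $\psi_v$. The utility of a scenario and the expected utility of a strategy set $\delta_D$ are

$$\psi(x)=\sum_{v\in V}\psi_v(x_{\mathrm{pa}(v)}),\qquad \mathrm{EU}(\delta_D)=\sum_x\psi(x)\prod_{n\in Y}\kappa_n(x_n\mid x_{\mathrm{pa}(n)}).$$

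For $F\subseteq D$, we call $\delta_F$ *maximally stable* with respect to $\delta_D$ if no change confined to $F$ raises the expected utility. When $F=\{d\}$, we call $\delta_d$ *1-stable*.

### 2.2. Requisite Sets

Fix a decision $d$, and call the nodes of $\mathrm{fa}(d)$ *observed*. The requisite values are $\mathrm{rqv}(d)=\mathrm{de}(d)\cap V$. The requisite distinctions $R=\mathrm{rqd}(d)$ are the nodes that Bayes-Ball marks on top. The ball starts at each parent of a requisite value, as though arriving from a child, and moves as follows.

- An unobserved node reached from a child is marked on top and sends the ball to its parents. Unless it is deterministic, it also sends the ball to its children.
- An unobserved node reached from a parent sends the ball to its children.
- An observed node reached from a parent is marked on top and sends the ball to its parents. Reached from a child, it does nothing.

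Put $\mathrm{si}(d)=D-R$. The parents of $d$ never send the ball to it, so $d\in\mathrm{si}(d)$. The rules serve only as a definition, and we assume no theorem about them. DS also define the requisite sets by invariance properties, and §3.3 covers that reading.

Say that $m$ *feeds* $n\ne m$ if some directed path from $m$ to $n$ has no observed node except possibly $n$. Following the ball up such a path gives (R1), and following it down gives (R2).

**(R1)** If $m$ feeds a node of $R\cup\mathrm{rqv}(d)$, then $m\in R$.

**(R2)** If $m\in R$ is not deterministic and feeds $p\in\mathrm{pa}(d)$, then $p\in R$.

### 2.3. Stability at One Decision

Fix the strategies on $D-\mathrm{si}(d)$. Let $\sigma$ range over the strategy sets on $\mathrm{si}(d)-d$, and let $\bar\sigma$ be the one that always chooses uniformly. For an observation $o\in X_{\mathrm{pa}(d)}$ and an alternative $a\in X_d$, define

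$$\mu_\sigma(x)=\prod_{n\in Y-d}\kappa_n(x_n\mid x_{\mathrm{pa}(n)}),\qquad P_\sigma(o)=\sum_x\mu_\sigma(x),\qquad Q_\sigma(o,a)=\sum_x\mu_\sigma(x)\psi(x),$$

where both sums run over the scenarios with $x_{\mathrm{fa}(d)}=(o,a)$. The first sum is the probability of observing $o$. It does not depend on $a$, as (4) below confirms. By definition,

$$\mathrm{EU}=\sum_{o,a}\delta_d(a\mid o)\,Q_\sigma(o,a).\tag{1}$$

The distributions $\delta_d(\cdot\mid o)$ can be chosen separately for each $o$. Hence $\delta_d$ fails to be 1-stable against $\sigma$ exactly when there are $o,a,b$ with

$$\delta_d(a\mid o)>0\quad\text{and}\quad Q_\sigma(o,b)-Q_\sigma(o,a)>0.\tag{2}$$

## 3. Strategic Irrelevance

### 3.1. Comparison of Two Alternatives

The following lemma says that $\sigma$ affects the gain from switching alternatives only through the probability of the observation.

**Lemma 1.** *For each $o\in X_{\mathrm{pa}(d)}$ and $a,b\in X_d$, there is a number $\gamma$ such that*

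$$Q_\sigma(o,b)-Q_\sigma(o,a)=\gamma\,P_\sigma(o)\quad\textit{for every }\sigma.\tag{3}$$

**Proof.** For each $n\in Y-d$, draw a random table $f_n\colon X_{\mathrm{pa}(n)}\to X_n$, where $f_n(y)$ has distribution $\kappa_n(\cdot\mid y)$ and all entries of all tables are independent. For $c\in X_d$, form a scenario $\xi^c$ by holding $\mathrm{fa}(d)$ at $(o,c)$ and setting $\xi^c_n=f_n(\xi^c_{\mathrm{pa}(n)})$ at every other node of $Y$, parents first. Thus, for any node $n$, the states $\xi^c_{\mathrm{pa}(n)}$ are computed from the tables of the nodes that feed $n$.

Say that $p\in\mathrm{pa}(d)$ *agrees* if $f_p(\xi^c_{\mathrm{pa}(p)})=o_p$. Changing $c$ affects only $d$ and its descendants. So agreement does not depend on $c$, and every value node outside $\mathrm{rqv}(d)$ cancels from

$$G=\psi(\xi^b)-\psi(\xi^a).$$

Let $A$ be the event that all nodes of $\mathrm{pa}(d)\cap R$ agree, and $B$ the event that all nodes of $\mathrm{pa}(d)-R$ agree. For a scenario $x$ extending $(o,c)$, the event $\{\xi^c=x\}\cap A\cap B$ says exactly that $f_n(x_{\mathrm{pa}(n)})=x_n$ for all $n\in Y-d$. Its probability is therefore $\mu_\sigma(x)$. Summing over $x$ gives

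$$P_\sigma(o)=\Pr(A\cap B),\qquad Q_\sigma(o,b)-Q_\sigma(o,a)=\mathrm E[G\,1_A1_B].\tag{4}$$

By (R1), $G$ and $A$ use only tables in $R$. By (R2), any table in $R$ that $B$ uses belongs to a deterministic node, and so is not random. Hence $B$ is independent of $(G,1_A)$, and the quantities in (4) equal $\Pr(A)\Pr(B)$ and $\mathrm E[G1_A]\Pr(B)$.

Take $\gamma=\mathrm E[G1_A]/\Pr(A)$, or $\gamma=0$ if $\Pr(A)=0$. This number involves only tables in $R$, whose distributions do not depend on $\sigma$. □

### 3.2. The Main Theorem

**Theorem 1** (DS, Theorem 1). *Fix $d\in D$ and the strategies on $D-\mathrm{si}(d)$. Let $\sigma'$ be any strategy set on $\mathrm{si}(d)-d$ such that $P_{\sigma'}(o)>0$ whenever $P_{\bar\sigma}(o)>0$. Then $\delta_d$ is 1-stable against every $\sigma$ if and only if it is 1-stable against $\sigma'$.*

The hypothesis is that of DS, whose $\mathcal P_{Z*d}(x_{\mathrm{fa}(d)})$ and $\mathcal P_{Z*\mathrm{si}(d)}(x_{\mathrm{fa}(d)})$ equal $P_{\sigma'}(o)/|X_d|$ and $P_{\bar\sigma}(o)/|X_d|$.

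**Proof.** For "only if," take $\sigma=\sigma'$. Conversely, suppose that $\delta_d$ is not 1-stable against some $\sigma$, and choose $o,a,b$ satisfying (2). By (3), $\gamma>0$ and $P_\sigma(o)>0$. A positive product $\mu_\sigma(x)$ stays positive when $\sigma$ is made uniform, so $P_{\bar\sigma}(o)>0$, and hence $P_{\sigma'}(o)>0$. By (3) again, the same $o,a,b$ satisfy (2) for $\sigma'$. □

### 3.3. Requisite Sets Defined by Invariance

Before identifying the requisite sets with the graphical ones, DS introduce them through invariance properties (their Definitions 4 and 6). With $d$ choosing uniformly, those definitions require the following wherever the conditional distributions exist.

1. Given $x_{\mathrm{fa}(d)}=(o,c)$, the distribution of the parents of $V-\mathrm{rqv}(d)$ does not depend on $c$.
2. Given $x_{\mathrm{fa}(d)}=(o,c)$, the distribution of the parents of $\mathrm{rqv}(d)$ does not depend on $\sigma$.

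On this reading Lemma 1 is immediate. If $P_\sigma(o)=0$, both sides of (3) vanish. Otherwise the left side is $P_\sigma(o)$ times $\mathrm E[\psi\mid o,b]-\mathrm E[\psi\mid o,a]$. The nonrequisite values cancel from this difference by the first property, and the rest is independent of $\sigma$ by the second. Also $d\in\mathrm{si}(d)$, because $\delta_d$ cancels from any distribution conditioned on $\mathrm{fa}(d)$. Theorem 1 and the results below therefore hold under either definition, without any need to prove that the definitions coincide.

## 4. Implications for Team Solutions

### 4.1. Stability of Sets of Decisions

Call $\delta_d$ *uniformly stable* with respect to $\delta_D$ if it is 1-stable once the strategies on $\mathrm{si}(d)-d$ are made uniform. Taking $\sigma'=\bar\sigma$ in Theorem 1 gives the following.

**Corollary 1** (DS, Corollary 1). *With the strategies on $D-\mathrm{si}(d)$ fixed, $\delta_d$ is uniformly stable if and only if it is 1-stable against every $\sigma$.*

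A set $F\subseteq D$ has *strategic irrelevance* if it can be ordered as $d_1,\dots,d_k$ with $\{d_1,\dots,d_i\}\subseteq\mathrm{si}(d_i)$ for every $i$. The usual backward induction now applies.

**Theorem 2.** *Let $F$ be so ordered, and let $\delta_{d_2},\dots,\delta_{d_k}$ be uniformly stable with respect to $\delta_D$. Then $\delta_F$ is maximally stable with respect to $\delta_D$ if and only if $\delta_{d_1}$ is 1-stable with respect to $\delta_D$.*

**Proof.** Necessity is immediate. For sufficiency, take any strategy set that equals $\delta_D$ outside $F$, and restore $\delta_{d_k},\dots,\delta_{d_1}$ in that order. When $d_i$ is restored, the current set differs from $\delta_D$ only within $\{d_1,\dots,d_i\}\subseteq\mathrm{si}(d_i)$. The step cannot lower the expected utility, by Corollary 1 if $i\ge2$ and by hypothesis if $i=1$. The last step yields $\delta_D$. □

The case $k=2$ is Theorem 2 of DS. Their Corollary 2 is the case in which $\delta_{d_1}$ is also uniformly stable, and hence 1-stable.

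### 4.2. Uniform Strategy Improvement

The solution method of DS passes repeatedly through a set $F\subseteq D$, making each strategy uniformly stable, until a pass changes nothing. Its updates need not raise the expected utility, and its termination depends on how ties are broken.

**Example 2.** Take binary decisions $c_1,c_2,d_1,d_2$, informational arcs $c_i\to d_i$, and one value node with all four decisions as parents. The utility is

- 2 if $(c_1,c_2)=(0,0)$;
- 1 if $(c_1,c_2)=(1,0)$ and $d_1=d_2$, or if $(c_1,c_2)=(0,1)$ and $d_1\ne d_2$;
- 0 otherwise.

Here $\mathrm{si}(c_i)=\{c_i\}$ and $\mathrm{si}(d_i)=\{c_i,d_i\}$. Start with $c_1=c_2=0$, which is optimal and is never revised. Each $d_i$ is indifferent on observing 0. On observing 1, $d_1$ prefers to match the choice that $d_2$ makes at 0, while $d_2$ prefers to differ from the choice that $d_1$ makes at 0. Suppose each update breaks its tie so as to give a constant strategy. Then the constants at $(d_1,d_2)$ can cycle through

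$$(0,1)\to(1,1)\to(1,0)\to(0,0)\to(0,1),$$

and every step replaces a strategy that was not uniformly stable. □

We therefore adopt the tie rule familiar from policy iteration. At $d$, choose for each $o$ a single maximizer of $Q_{\bar\sigma}(o,\cdot)$, and keep the current choice if it is already one. The termination proof uses the trembles of Selten (1975).

**Proposition 1.** *With this tie rule, Uniform Strategy Improvement terminates from any initial strategy set. Its output is pure on $F$ and maximally stable on every subset of $F$ that has strategic irrelevance.*

**Proof.** For $0<\varepsilon<1$, let $\delta^\varepsilon_D$ mix each strategy of $\delta_D$ with the uniform strategy, giving the latter weight $\varepsilon$. After the first pass $\delta_F$ is pure. Each later update consists of single changes from $a$ to $b$, at some $d$ and $o$, with $Q_{\bar\sigma}(o,b)>Q_{\bar\sigma}(o,a)$.

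By continuity, this inequality persists for small $\varepsilon$ when the fixed strategies are taken to be $\delta^\varepsilon_{D-\mathrm{si}(d)}$. For these fixed strategies, Lemma 1 gives $\gamma>0$ and $P_{\bar\sigma}(o)>0$. The set $\sigma=\delta^\varepsilon_{\mathrm{si}(d)-d}$ gives every alternative positive probability, so $P_\sigma(o)>0$ too. By (1) and (3), the change raises $\mathrm{EU}(\delta^\varepsilon_D)$ by $(1-\varepsilon)\gamma P_\sigma(o)>0$.

There are finitely many pure $\delta_F$ and finitely many possible changes, so one $\varepsilon$ serves for all of them. No $\delta_F$ can recur after a change, and the method stops. Every strategy in $F$ is then uniformly stable, so Corollary 1 and Theorem 2 apply. □

## 5. Conclusions

The strategic irrelevance theorem follows from one identity: the gain from switching alternatives at an observation is the probability of that observation times a number that nonrequisite strategies cannot change. Two closure properties of the requisite set and one use of independence establish the identity. It also yields the stability guarantees for sets of decisions and, when current choices are kept at ties, the termination of Uniform Strategy Improvement.
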